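# Set Degree Constraints on the Hypercube and on High-Dimensional Lattices: Giant Components and Phase Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study random spanning subgraphs of the hypercube and of $\mathbb Z^d$ whose degrees all lie in a fixed set $\Delta$, as $d\to\infty$. Suppose that $\Delta$ contains two positive integers differing by at least $2$, and give each edge the weight $\lambda/D$, where $D$ is the degree of the host. For every $\lambda$ outside a countable set, we determine the limiting density of the giant component on the hypercube, and the limiting percolation probability on $\mathbb Z^d$ for measures obtained from tori. We also treat the uniform subgraph of the hypercube with a prescribed linear number of edges, when $\Delta$ contains $1$, an integer at least $3$, and two consecutive integers. In this model the graph can separate into a dense and a sparse phase, and the giant component then appears strictly earlier than on the complete graph. For $\Delta=\{0,1,10\}$, the threshold moves from about $0.427$ to about $0.339$ edges per vertex.

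## 1 Introduction

### 1.1 Degree Constraints Beyond the Complete Graph

Keep each edge of a $D$-regular graph independently with probability $\lambda/D$. On many hosts of large degree, the phase transition takes place at $\lambda=1$, as in the Erdős–Rényi graph:

- for the hypercube, this is due to Ajtai, Komlós and Szemerédi [AKS82], with finer results in [BKL92];
- for $\mathbb Z^d$ with $d\to\infty$, see Kesten [Kes90];
- for regular graphs satisfying expansion conditions, see Diskin and Krivelevich [DK24].

The transition can be moved by requiring every degree to lie in a set $\Delta$. On the complete graph, two such models have been analysed:

a) the *weighted model*, which is $G(n,\lambda/n)$ conditioned on the constraint. Grimmett and Janson [GJ10] found its degree distribution and its giant component.

b) the *uniform model*, in which the number of edges is prescribed. These graphs were counted by de Panafieu and Ramos [dPR16]. For $1\in\Delta$, Dovgal and Ravelomanana [DR17] located the transition at an explicit density $\alpha(\Delta)$ and described the critical window.

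On lattices, the best studied constraint is that all degrees are even, because of its connection with the Ising model; see [GMM16, HK26]. Hartarsky and de Lima [HdL20] treat a different, dynamic model with a cap on the degrees. We know of no earlier result that locates the transition for a general set $\Delta$ on the hypercube or on $\mathbb Z^d$. The methods used for the complete graph rest on the configuration model or on exact generating functions, and neither is available here. The usual percolation arguments also fail, since adding or deleting a single edge may violate the constraint.

In this article we ask whether the shifted threshold is as universal as the classical one. Under the assumptions on $\Delta$ listed in the abstract, the answer depends on the model.

In the weighted model it is universal. For all but countably many $\lambda$, the hypercube and the high-dimensional lattice have the same limiting giant density as the complete graph (Theorems 2 and 5).

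In the uniform model it is not. The hypercube can be cut into subcubes by removing a negligible fraction of its edges, so a constrained graph can be dense in one part and sparse in another. For some sets $\Delta$, almost all constrained graphs are inhomogeneous in this way. We identify the phases that occur, and show that they can create a giant component below $\alpha(\Delta)$ (Theorem 3 and Corollary 4).

The proofs use several known ideas. We bound the number of subgraphs from below by the chessboard estimate [FILS78]; reflection positivity was used to justify mean-field predictions in [BC03]. We bound it from above by Brègman's inequality [Bre73] and a random-order entropy argument in the style of Radhakrishnan [Rad97]. The role of the trace of the squared adjacency matrix in mean-field theory appears in [BM17], and the phase separation is analogous to that of Lebowitz and Penrose [LP66]. We also use the counting of trifurcations from [BK89] and the sprinkling scheme of [AKS82].

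The main point is that our two bounds agree up to $(\log d)^{O(1)}/d$ per vertex. This is much smaller than the proportion $1/\sqrt d$ of vertices needed to separate the cube. The precision allows us to sprinkle long regular "tubes" in place of single edges.

### 1.2 Preliminaries

**Throughout, $\Delta\subseteq\mathbb Z_{\ge0}$ is fixed and contains integers $j\ge1$ and $j+r$, with $r\ge2$.** This covers the even numbers, and every set containing $1$ and an integer at least $3$.

The host $H$ is either the hypercube $Q_d$ or the torus $(\mathbb Z/n\mathbb Z)^d$, where $n\ge4$ is a power of two. It has $N$ vertices and degree $D$, equal to $d$ or $2d$. Limits are taken as $d\to\infty$, uniformly in $n$. The notation $\widetilde O$ hides powers of $\log d$, and *whp* means with probability tending to one.

A *$\Delta$-subgraph* is a spanning subgraph of $H$ with all degrees in $\Delta$. Let $\lambda_d\to\lambda\in(0,\infty)$ and $p=\lambda_d/D$. The weighted model is the law
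$$
\mathbb P(G)=p^{e(G)}/Z
$$
on $\Delta$-subgraphs, where $Z$ is the normalizing sum. We write $\mathcal L_1$ and $\mathcal L_2$ for the orders of the two largest components. A component is *large* if it has more than $M=\exp(d^{2/3})$ vertices.

Put
$$
\omega(z)=\sum_{i\in\Delta}\frac{z^i}{i!},\qquad \phi_0(z)=\frac{z\omega'(z)}{\omega(z)},\qquad \phi_1(z)=\frac{z\omega''(z)}{\omega'(z)} .
$$
For $z>0$, the distribution $q_z(i)=z^i/(i!\,\omega(z))$ on $\Delta$ has mean $\phi_0(z)$. Let $\mathcal T_z$ be the Galton–Watson tree in which the root has degree law $q_z$ and every other vertex has degree law $iq_z(i)/\phi_0(z)$. It survives with probability
$$
\theta(z)=1-\omega(\xi z)/\omega(z),
$$
where $\xi$ is the least solution in $[0,1]$ of $\omega'(\xi z)=\xi\,\omega'(z)$. We set $\theta(0)=0$.

The functions $\phi_0$ and $\phi_1$ are increasing, and $\theta(z)>0$ exactly when $\phi_1(z)>1$. If $1\in\Delta$, the threshold $\alpha=\alpha(\Delta)$ of [DR17] is defined by $\phi_1(\widehat z)=1$ and $\phi_0(\widehat z)=2\alpha$.

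Following [GJ10], define
$$
\psi_\lambda(z)=\log\omega(z)-\frac{z^2}{2\lambda},\qquad \Psi(\lambda)=\max_{z\ge0}\psi_\lambda(z).
$$
We call the maximizers *phases*, and denote their set by $\mathcal Z(\lambda)$. The following facts are proved in [GJ10, Section 4].

- The set $\mathcal Z(\lambda)$ is finite, and is a single point for all but countably many $\lambda$.
- A positive phase satisfies $\phi_0(z)=z^2/\lambda$.
- If $\lambda<\lambda'$, each phase at $\lambda$ is smaller than each phase at $\lambda'$, unless both are zero.
- The phases tend to $0$ as $\lambda\to0$ and to $\infty$ as $\lambda\to\infty$. Their left and right limits at $\lambda$ are $\min\mathcal Z(\lambda)$ and $\max\mathcal Z(\lambda)$.

The one-sided derivatives of $\Psi$ with respect to $\log\lambda$ are therefore the extreme values of $z^2/(2\lambda)$ on $\mathcal Z(\lambda)$.

If $1\in\Delta$, then $0$ is never a phase. In that case, for each $x$ with $\min\Delta<2x<\sup\Delta$, there is a unique $\lambda(x)$ such that $2x$ lies in the convex hull of $\phi_0(\mathcal Z(\lambda(x)))$.

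**Structure of the Article.** Section 2 states the theorems and deduces them from the lemmas in the appendices. Section 3 works out an example. Appendix A contains the counting estimates, Appendix B finds the local structure of the graph, and Appendix C joins its large components.

## 2 Phase Transition for Random Subgraphs

### 2.1 The Number of Constrained Subgraphs

**Theorem 1.** *On hypercubes and tori, $N^{-1}\log Z\to\Psi(\lambda)$. If $0\notin\mathcal Z(\lambda)$, then*
$$
\log Z=N\Psi(\lambda_d)+\widetilde O(N/d).
$$

*Proof.* The lower bound is Lemma 6(a). For the upper bound, apply Lemma 9 to the sure event with $\beta=(\log d)/d$, and bound the ratio $\Theta$ there by Lemma 8. This gives $\log Z\le N\sup g+\widetilde O(N/d)$, with $g$ defined in (3). We have $\sup g\le\Psi(\lambda_d)+a_0$, where the constant $a_0>0$ is arbitrary. When $0$ is not a phase and $a_0$ is small, we have $\sup g\le\Psi(\lambda_d)$. ∎

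### 2.2 Connected Components in the Hypercube

**Theorem 2.** *Suppose that $\mathcal Z(\lambda)=\{z\}$. In the weighted model on $Q_d$, we have $\mathcal L_1/N\to\theta(z)$ and $\mathcal L_2/N\to0$ in probability.*

*Proof.* Suppose first that $z=0$. The function $N^{-1}\log Z$ is convex in $\log\lambda_d$, and its derivative is $\mathbb E\,e(G)/N$. By Theorem 1, its limit has derivative $0$ at $\lambda$. Hence $\mathbb E\,e(G)=o(N)$, which suffices.

Now let $z>0$ and fix $\varepsilon>0$. By Lemma 14, whp the large components contain $(\theta(z)\pm2\varepsilon)N$ vertices in total. By Lemma 16, all but $\varepsilon N$ of these vertices lie in one component. Every component that is not large has at most $M=o(N)$ vertices. ∎

For a probability distribution $\nu$ on the phases, write $\theta(\nu)=\sum_z\nu(z)\theta(z)$ and $\phi_0(\nu)=\sum_z\nu(z)\phi_0(z)$.

**Theorem 3.** *Suppose that $\Delta$ contains $1$, an integer at least $3$, and two consecutive integers. Let $m/N\to x$, where $\min\Delta<2x<\sup\Delta$, and put $\lambda=\lambda(x)$. Then the number of $\Delta$-subgraphs of $Q_d$ with $m$ edges is*
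$$
(d/\lambda)^m\exp\big(N\Psi(\lambda)+o(N)\big).
$$
*For a uniformly random one, $\mathcal L_2/N\to0$ in probability, and the distance from $\mathcal L_1/N$ to the set*
$$
\{\theta(\nu):\ \nu\text{ is a distribution on }\mathcal Z(\lambda),\ \phi_0(\nu)=2x\}
$$
*tends to $0$ in probability. In particular, $\mathcal L_1/N\to\theta(z)$ if $\mathcal Z(\lambda)=\{z\}$. If there are exactly two phases $z_-<z_+$, then*
$$
\frac{\mathcal L_1}{N}\to(1-w)\,\theta(z_-)+w\,\theta(z_+),\qquad w=\frac{2x-\phi_0(z_-)}{\phi_0(z_+)-\phi_0(z_-)}. \tag{1}
$$

*Proof.* We first choose $\lambda_d\to\lambda$ so that the event $e(G)=m$ is not too unlikely.

Let $i_0,i_0+1\in\Delta$ and $h=\lceil5\log_2d\rceil$. Cut $Q_d$ into $2^h$ parallel subcubes of dimension $d-h$. Reserve $\lceil2^h/d\rceil$ of them, containing $N_0\sim N/d$ vertices. On the reserved subcubes, take all edges in $i_0$ directions and any set of edges in one further direction. This realizes every edge count between $i_0N_0/2$ and $(i_0+1)N_0/2$.

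On the other subcubes, take independent samples of the weighted model with edge weight $\lambda'/d$. By Theorem 1 and convexity, their mean number of edges per vertex has upper limit less than $x$ for fixed $\lambda'<\lambda$. It has lower limit greater than $x$ for fixed $\lambda'>\lambda$. By continuity, some $\lambda_d\to\lambda$ makes the expected total number of edges equal to $m-(2i_0+1)N_0/4$.

The variance of this total is at most $2^h(d2^{d-h})^2\le N^2/d^3$. With probability at least $1/2$, the total is thus within $N_0/4$ of its mean, and the reserved subcubes can complete it to exactly $m$ edges. Apply Lemma 6(a) to each unreserved subcube. Since $\Psi$ is locally Lipschitz, we obtain
$$
p^m\,\#\{G:e(G)=m\}\ \ge\ \exp\big(N\Psi(\lambda_d)-O(N\log d/d)\big).
$$
The left side is at most $Z$, so Theorem 1 gives the counting formula. It also gives
$$
\mathbb P(e(G)=m)\ge\exp\big(-\widetilde O(N/d)\big).
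$$

By Remark 10, the lemmas of the appendices therefore apply conditionally on $e(G)=m$. Lemma 11 assigns a phase to each vertex, and the empirical distribution $\nu$ of these phases satisfies $\phi_0(\nu)=2x+o(1)$. Lemmas 14 and 16 give $\mathcal L_1=\theta(\nu)N+o(N)$ and $\mathcal L_2=o(N)$, as in Theorem 2. Since $\mathcal Z(\lambda)$ is finite, the result follows by compactness. ∎

The two terms of (1) correspond to two regions of the cube. By Lemma 11, these regions have degree distributions $q_{z_-}$ and $q_{z_+}$, and only $o(Nd)$ edges of the cube run between them.

### 2.3 Shifting the Threshold by Phase Separation

We say that there is *a giant at density $x$* if, in Theorem 3, $\mathcal L_1\ge cN$ whp for some $c>0$. We say that there is *none* if $\mathcal L_1/N\to0$ in probability.

**Corollary 4.** *Let $\Delta$ and $x$ be as in Theorem 3, and put $\widehat\lambda=\widehat z^{\,2}/(2\alpha)$.*

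1. *If $\mathcal Z(\widehat\lambda)=\{\widehat z\}$, there is a giant for $x>\alpha$ and none for $x\le\alpha$.*
2. *If $\widehat z\notin\mathcal Z(\widehat\lambda)$, let $z_-$ be the largest element of $\mathcal Z(\lambda(\alpha))$ below $\widehat z$, and put $\alpha_*=\phi_0(z_-)/2$. Then $\alpha_*<\alpha$, and there is a giant for every $x>\alpha_*$. If $\mathcal Z(\lambda(\alpha))$ has exactly two elements, there is none for $x\le\alpha_*$.*

*Proof.* In the first case, all phases at $\lambda(x)$ exceed $\widehat z$ when $x>\alpha$, and none does when $x\le\alpha$.

In the second case, $\widehat z$ is not a phase for any $\lambda$, because $\phi_0(\widehat z)=\widehat z^{\,2}/\lambda$ forces $\lambda=\widehat\lambda$. So $\mathcal Z(\lambda(\alpha))$ has elements on both sides of $\widehat z$. For $x>\alpha_*$, every distribution $\nu$ allowed by Theorem 3 gives positive mass to a phase above $z_-$. That phase exceeds $\widehat z$, so $\theta(\nu)>0$. If there are two phases and $x\le\alpha_*$, then $\nu$ is supported on $(0,z_-]$ and $\theta(\nu)=0$. ∎

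### 2.4 The Infinite Cluster of the Lattice

**Theorem 5.** *Suppose that $\mathcal Z(\lambda)=\{z\}$. For each $d$, let $\mathbb P_d$ be any subsequential weak limit, as $n\to\infty$ through powers of two, of the weighted model on $(\mathbb Z/n\mathbb Z)^d$. Then*
$$
\lim_{d\to\infty}\mathbb P_d(0\text{ lies in an infinite component})=\theta(z).
$$

*Proof.* If $z=0$, the mean degree tends to zero, as in Theorem 2. Let $z>0$ and write $\theta=\theta(z)$. By Lemma 14 and translation invariance, the component of $0$ has more than $K$ vertices with probability at most $\theta+\varepsilon+o(1)$. This is a local event, so the upper bound follows.

For the lower bound, assume $0<\varepsilon<\theta/10$ and fix a large power of two $L$. We use the *box*
$$
B=\{0,1\}^{r-1}\times\{0,\dots,L-1\}^{d-r+1}
$$
and its translates. Halving the last two sides cuts a box into four *cells*.

Call a box $B$ *split* if more than $\varepsilon|B|$ of its vertices lie in large components of $G[B]$ other than a largest one. Call a cell *poor* if the large components of the graph induced on it contain less than a fraction $\theta-2\varepsilon$ of its vertices.

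Tile the torus by cells. At most $ND/L$ host edges join different cells, so by Lemma 6(b) only $O(N/L)$ edges of $G$ do. For large $L$, Lemma 14 and Remark 10 show that all cells are poor with probability at most $\exp(-Nd^{-3/4})$. By Lemma 16, all boxes of a tiling are split with probability at most $\exp(-\lfloor Ne^{-d^{0.6}}\rfloor)$.

Apply the chessboard estimate (2), including the degree constraints in each factor. It shows that any $h$ given cells are all poor with probability at most $\kappa^h$, where
$$
\kappa=\exp\big(-2^{d-1}e^{-d^{0.6}}\big)\to0 .
$$
The same bound holds for $h$ given boxes of one tiling to be all split. These bounds do not depend on $n$, so they hold under $\mathbb P_d$.

For $y\in\mathbb Z^2$, let $B_y=B+\frac L2(y_1e_{d-1}+y_2e_d)$. Call $y$ *open* if $B_y$ is not split and none of its cells is poor. A site can be closed for five reasons, and each cell or box accounts for at most four sites. The cells and boxes belong to five tilings in all. Hence any $h$ given sites are all closed with probability at most $5^h\kappa^{h/20}$. By the Peierls argument, the site $0$ lies in an infinite open cluster with probability $1-o(1)$.

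Two adjacent open boxes share a cell. This cell has at least $(\theta-2\varepsilon)|B|/4>2\varepsilon|B|$ vertices in large components, so the largest components of the two boxes intersect. Thus, with probability $1-o(1)$, at least $(\theta-3\varepsilon)|B|$ vertices of $B$ lie in an infinite component. Translation invariance completes the proof. ∎

## 3 A Numerical Example

Take $\Delta=\{0,1,10\}$. Then $\widehat z^{\,9}=9!/8$, which gives
$$
\widehat z\approx3.292,\qquad\alpha\approx0.427,\qquad\widehat\lambda\approx12.68 .
$$
Since $\psi_{\widehat\lambda}(\widehat z)<1.5$ and $\psi_{\widehat\lambda}(11)>4$, the second case of Corollary 4 applies.

The critical points of $\psi_\lambda$ are the positive roots of
$$
-\lambda+z+z^2-\lambda z^9/9!+z^{11}/10! .
$$
By Descartes' rule there are at most three, so there are never more than two phases. Hence $\alpha_*$ is the exact threshold on the hypercube. Numerically, $\lambda(\alpha)\approx6.49$, and the two phases are as follows.

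| Phase | $z$ | Edges per vertex | $\theta(z)$ |
|---|---|---|---|
| sparse | $2.10$ | $0.339$ | $0$ |
| dense | $7.94$ | $4.86$ | $0.996$ |

The giant appears at $\alpha_*\approx0.339$. By (1), its limiting density is then an affine function of $x$ up to $x\approx4.86$.

**Conclusion.** Under our assumptions, the weighted model has the same giant density on the complete graph, the hypercube and the high-dimensional lattice. With a prescribed number of edges, the threshold can depend on the host.

Several questions remain open. When $\theta(z)=0$, Theorem 5 shows only that the percolation probability tends to zero. If $\phi_1(z)<1$, is it exactly zero for large $d$? When $\theta$ jumps as a function of $\lambda$, is the transition discontinuous in a fixed large dimension? Does Theorem 3 hold without two consecutive integers in $\Delta$? Which mixture is selected when three or more phases coexist?

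## A Counting Estimates

We write $k=(k_v)$ for the degree sequence of $G$, and $A$ for the adjacency matrix of $H$ divided by $D$. The matrix $A$ is symmetric and doubly stochastic, and $\operatorname{tr}A^2=N/D$. Constants may depend on $\Delta$, $\lambda$ and other fixed parameters, but not on $d$ or $n$. We always take $d$ large.

### A.1 Reflection Tools

For a function $F$ on all spanning subgraphs of $H$, let $\langle F\rangle=\sum_Gp^{e(G)}F(G)$. Up to normalization, this is independent bond percolation.

Consider a coordinate reflection whose mirror lies halfway between layers of vertices. It fixes the edges that cross the mirror. Given these edges, the two halves are independent and have mirror-image laws. The measure is therefore reflection positive, and the chessboard estimate applies [FILS78, Bis09].

We use it in the following form. Tile $H$ by $s$ translates of a rectangular block whose sides are powers of two. For each block $B$, let $F_B\ge0$ depend on the edges meeting $B$ and be invariant under the coordinate reflections of $B$. Then
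$$
\Big\langle\prod_BF_B\Big\rangle\le\prod_B\Big\langle\prod_{B'}F_B^{B'}\Big\rangle^{1/s}, \tag{2}
$$
where $F_B^{B'}$ is $F_B$ translated to $B'$.

For $f:\mathbb Z_{\ge0}\to\mathbb R_{\ge0}$, put $\|f\|=\langle\prod_vf(k_v)\rangle^{1/N}$. With single vertices as blocks, (2) reads $\langle\prod_vf_v(k_v)\rangle\le\prod_v\|f_v\|$. Expanding a product then gives $\|f_1+f_2\|\le\|f_1\|+\|f_2\|$.

Let $(\log d)/d\le\beta\le d^{-3/4}$. Call $k$ *tame* if $\sum_vk_v\mathbf 1\{k_v>\log d\}\le3\beta N$.

**Lemma 6.**

(a) $\log Z\ge N(\Psi(\lambda_d)-O(1/d))$.

(b) *Every set $F$ of host edges satisfies $\mathbb P(F\subseteq G)\le(C/d)^{|F|}$. For fixed $\eta>0$, a given set of at most $\eta ND$ host edges contains at most $C'\eta N$ edges of $G$ with probability $1-e^{-\Omega(N)}$. Here $C'$ does not depend on $\eta$.*

(c) $\mathbb P(k\text{ is not tame})\le e^{-2\beta N}$.

*Proof.* Let $f=\mathbf 1_\Delta$, so that $Z=\|f\|^N$. Let $f_y(i)=y^i$, so that $\|f_y\|=(1+py^2)^{D/2}$.

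(a) Put $f$ at one vertex and $f_y$ at all the others. The chessboard estimate gives
$$
(1+py^2)^{ND/2-D}\sum_{i\in\Delta}\binom Di(py)^i\le\|f\|\,(1+py^2)^{(N-1)D/2}.
$$
Take $py=z/D$, where $z\in\mathcal Z(\lambda_d)$. Then
$$
\|f\|\ge e^{-z^2/(2\lambda_d)}\big(\omega(z)-O(1/d)\big).
$$
Since $\omega(z)\ge e^{\Psi(\lambda_d)}$ is bounded below, this proves (a). For perfect matchings, optimizing the same inequality in $y$ gives Schrijver's bound [Sch98] for these hosts.

(b) After deleting $F$ from $G$, the degrees still lie in $\Delta$ at all but at most $2|F|$ vertices. Hence
$$
\mathbb P(F\subseteq G)\le p^{|F|}\big(\|f_1\|/\|f\|\big)^{2|F|},
$$
and the ratio is bounded by (a). For the second claim, the probability that the set contains at least $t$ edges of $G$ is at most $(e\eta ND/t)^t(C/d)^t$.

(c) We have $f(i)\exp(i\mathbf 1\{i>\log d\})\le f(i)+d^{-1}e^{2i}$. The norm of the right side is at most $\|f\|+O(1/d)$. Therefore
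$$
\mathbb E\exp\Big(\sum_vk_v\mathbf 1\{k_v>\log d\}\Big)\le e^{O(N/d)},
$$
and Markov's inequality applies. ∎

**Lemma 7.** *Fix $\varepsilon>0$. With probability at least $1-e^{-N}$, every subgraph of $G$ without large components can be made a forest by deleting at most $\varepsilon N$ edges.*

*Proof.* A vertex set $S$ spans at most $|S|\log_2|S|$ host edges. Indeed, a coordinate line containing $s$ points of $S$ contributes at most $s\log_2s$ edges. Let $X$ be uniform on $S$. The sum of these bounds is $|S|$ times the sum of the entropies of each coordinate of $X$ given the others. That sum is at most the entropy $\log_2|S|$ of $X$.

If the conclusion fails, then $G$ contains a forest $F$ without large components, together with $t=\lceil\varepsilon N\rceil$ further edges, each joining two vertices of one tree. Given $F$, there are at most $N\log_2M$ candidates for these edges.

A forest can be described by letting each vertex choose a parent or no parent. So $\sum_F(C/d)^{|F|}\le(1+2C)^N$. By Lemma 6(b), the failure probability is at most
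$$
(1+2C)^N\Big(\frac{eC\log_2M}{\varepsilon d}\Big)^{t}\le e^{-N}.\qquad∎
$$

### A.2 Entropy Tools

Fix a small $a_0>0$ and a smooth function $\chi$ on $[0,\infty)$. We require $\chi(a)=a$ for $a\ge2a_0$, and $\max(a,a_0)\le\chi(a)\le2a_0$ for $a\le2a_0$. Put
$$
z(a)=\sqrt{\lambda_d\chi(a)},\qquad g(a)=\log\omega(z(a))-\frac a2=\psi_{\lambda_d}(z(a))+\frac{\chi(a)-a}2. \tag{3}
$$
We always have $g\le\Psi(\lambda_d)+a_0$.

If $0\notin\mathcal Z(\lambda)$, we take $a_0$ so small that $g\le\Psi(\lambda_d)-c$ on $[0,2a_0]$ for some $c>0$. Then $g\le\Psi(\lambda_d)$ everywhere. Moreover, $\Psi(\lambda_d)-g$ is bounded away from zero outside any fixed neighbourhood of $\phi_0(\mathcal Z(\lambda))$.

For a degree sequence $k$, define
$$
\bar k_v=k_v\mathbf 1\{k_v\le\log d\},\qquad a_v=(A\bar k)_v,\qquad\chi_v=\chi(a_v).
$$

Give each vertex $v$ a list of $k_v$ half-edges. A *pairing* is a perfect matching of the half-edges in which paired half-edges belong to adjacent vertices of $H$. Let $\Pi(k)$ be the number of pairings. A pairing is *simple* if it creates no multiple edge. Each subgraph with degrees $k$ comes from exactly $\prod_vk_v!$ simple pairings. Put
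$$
\overline\Pi(k)=\prod_v(D\chi_v/e)^{k_v/2},\qquad\Theta(k)=\frac{\#\{\text{simple pairings}\}}{\overline\Pi(k)} .
$$

**Lemma 8.** *If $k$ is tame and $u$ is an integer vector with $0\le u_v\le\min(k_v,\log d)$, then*
$$
\log\Pi(k-u)\le\frac12\sum_v(k_v-u_v)\Big(\log\frac{D\chi_v}e-\frac{(Au)_v}{\chi_v}\Big)+\widetilde O(\beta N).
$$
*In particular, $\log\Theta(k)\le\widetilde O(\beta N)$.*

*Proof.* Brègman's inequality bounds the number of perfect matchings of a bipartite graph by the product of $(S!)^{1/S}$ over the degrees $S$ on one side. The host is bipartite, and each remaining half-edge at $v$ has $S=D(A(k-u))_v\le D^2$ possible partners.

Take the geometric mean of the bounds from the two sides, and use $(S!)^{1/S}\le(S+O(\log d))/e$. This gives
$$
\Pi(k-u)\le\prod_v(Dy_v/e)^{(k_v-u_v)/2},\qquad y_v=(A(k-u))_v+\sigma,\qquad\sigma=O\Big(\frac{\log d}d\Big).
$$

Let $b=A(k-\bar k)$, so that $\sum_vb_v\le3\beta N$. Since $a_v\le\chi_v$, concavity gives
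$$
\log y_v\le\log\chi_v-\frac{(Au)_v}{\chi_v}+\frac{b_v+\sigma}{a_0}.
$$
Over the vertices with $k_v\le\log d$, the last term contributes $\widetilde O(\beta N)$. At the other vertices, we use instead $\log y_v-\log\chi_v+(Au)_v/\chi_v\le O(\log d)$. Their total degree is at most $3\beta N$. ∎

We now define a reference law $\mathbb Q$ on pairs consisting of an ordering of the vertices and a sequence $k$. Choose the ordering uniformly. Visit the vertices in that order, and let $\widehat a_v$ be the average of $\bar k$ over the neighbours of $v$ already visited, or $0$ if there are none. Draw $k_v$ from $q_{z(\widehat a_v)}$.

**Lemma 9.** *Let $\mathcal B$ be an event with $\mathbb P(\mathcal B)\ge e^{-\beta N}$. Let $\mu$ be $\mathbb P$ conditioned on $\mathcal B$ and on tameness. Let $\widetilde\mu$ be the joint law of $k$ under $\mu$ and an independent uniform ordering. Then*
$$
\mathrm{KL}(\widetilde\mu\,\|\,\mathbb Q)+\mathbb E_\mu\log\frac1{\Theta(k)}+\Big(\log Z-\mathbb E_\mu\sum_vg(a_v)\Big)\le\widetilde O(\beta N), \tag{4}
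$$
*where $\mathrm{KL}$ denotes relative entropy.*

*Proof.* Since $\sum_vk_v\ge\sum_va_v$, the probability of the degree sequence $k$ satisfies
$$
\mathbb P(k)=\frac{\Theta(k)}Z\prod_v\frac{z(a_v)^{k_v}e^{-k_v/2}}{k_v!}\le\frac{\Theta(k)}Z\prod_vq_{z(a_v)}(k_v)\,e^{g(a_v)}. \tag{5}
$$

Fix a tame $k$ and average over the ordering. The number $s$ of neighbours preceding $v$ is uniform on $\{0,\dots,D\}$. Given $s\ge1$, these neighbours form a uniform $s$-subset. So $\widehat a_v$ has conditional mean $a_v$ and conditional variance at most $(\log d)^2/s$. Hence
$$
|\mathbb E(\widehat a_v-a_v)|+\mathbb E(\widehat a_v-a_v)^2=\widetilde O(1/d). \tag{6}
$$

For $0\le a\le\log d$, the value $z=z(a)$ is bounded away from zero, and $\sum_iq_z(i)e^i=\omega(ez)/\omega(z)\le Ce^{ez}$. So the mean and the variance of $q_z$ are $\widetilde O(1)$. We also have
$$
\frac{\partial}{\partial a}\log q_{z(a)}(i)=\big(i-\phi_0(z(a))\big)\frac{\chi'(a)}{2\chi(a)} .
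$$
It follows that the first two derivatives of $a\mapsto\log q_{z(a)}(i)$ are $\widetilde O(1+i)$ on this interval. Taylor's formula and (6) now give
$$
\sum_v\log q_{z(a_v)}(k_v)\le\mathbb E_{\rm ordering}\log\mathbb Q(k\mid\text{ordering})+\widetilde O(N/d).
$$
By Lemma 6(c), $\mu(k)\le2e^{\beta N}\mathbb P(k)$. Combine this with (5), take logarithms, and average over $\mu$. ∎

**Remark 10.** From now on, we assume $0\notin\mathcal Z(\lambda)$ and put
$$
\beta=d^{-3/4},\qquad\delta=d^{-2/3}.
$$
We fix arbitrary events $\mathcal B$ with $\mathbb P(\mathcal B)\ge e^{-\beta N}$, and "whp" refers to $\mu$ or $\widetilde\mu$. No constant will depend on $\mathcal B$. We use the following three facts.

- An event of $\mathbb P$-probability $e^{-\Omega(\delta N)}$ has $\mu$-probability $o(1)$. Also, by Lemma 6(c), whatever holds whp under $\mu$ holds whp under $\mathbb P(\cdot\mid\mathcal B)$.
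- By Lemmas 6(a) and 8, each of the three terms in (4) is at least $-\widetilde O(\beta N)$. Each is therefore $\widetilde O(\beta N)=o(\delta N)$. The inequality $\widetilde\mu(E)\le(\mathrm{KL}+\log2)/\log(1/\mathbb Q(E))$ then shows that an event of $\mathbb Q$-probability $e^{-\Omega(\delta N)}$ has $\widetilde\mu$-probability $o(1)$.
- A property of $G$ that holds whp for every choice of $\mathcal B$ fails with $\mathbb P$-probability less than $e^{-\beta N}$. Otherwise we could take $\mathcal B$ to be its failure, along a subsequence.

Let $z_v$ be the phase for which $\bar a_v=\phi_0(z_v)$ is nearest to $a_v$, with ties broken by a fixed rule. Let $\nu$ be the empirical distribution of the $z_v$. For vectors, we write $x\approx y$ if $N^{-1}\sum_v|x_v-y_v|\to0$ in probability. Put $a_*=1+\max\phi_0(\mathcal Z(\lambda))$.

**Lemma 11.**

(a) *We have $(a_v)\approx(\chi_v)\approx(\bar a_v)$. Whp $\Theta(k)\ge e^{-\delta N}$, and $o(\delta N)$ vertices have $\widehat a_v>a_*$.*

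(b) *Whp only $o(ND)$ host edges join vertices of different phases.*

(c) *For each $i\in\Delta$ and each function $f$ on the phases,*
$$
A\big(\mathbf 1\{k_v=i\}f(z_v)\big)_v\approx\big(q_{z_v}(i)f(z_v)\big)_v .
$$

(d) *Whp $2e(G)/N=\phi_0(\nu)+o(1)$. For each $\varepsilon>0$ there is a $K$ such that whp $\sum_vk_v\mathbf 1\{k_v>K\}\le\varepsilon N$.*

*Proof.* (a) By (4), $\mathbb E_\mu\sum_v(\Psi(\lambda_d)-g(a_v))=\widetilde O(\beta N)$. For fixed $\varepsilon$, the expected number of vertices with $|a_v-\bar a_v|>\varepsilon$ is therefore $\widetilde O(\beta N)$. Since $a_v\le\log d$, this proves the first claim. Together with (6), it proves the last claim. The bound on $\Theta$ follows from (4), Lemma 8 and Markov's inequality.

(b) Fix $i$ and put $\zeta_v=\mathbf 1\{k_v=i\}-q_{z(\widehat a_v)}(i)$. Under $\mathbb Q$, given the ordering, these are martingale differences with conditional range of length $1$. Hoeffding's lemma gives $\mathbb E\,e^{h\cdot\zeta}\le e^{|h|^2/8}$ for every fixed vector $h$. Take $h=AX$, with $X$ an independent standard Gaussian vector, and average over $X$:
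$$
\mathbb E_{\mathbb Q}\,e^{|A\zeta|^2/2}\le\det(I-A^2/4)^{-1/2}\le e^{N/D}.
$$
By Remark 10, whp $|A\zeta|^2\le\delta N$. With (a) and (6), this gives
$$
A\big(\mathbf 1\{k_v=i\}\big)_v\approx A\big(q_{z_v}(i)\big)_v. \tag{7}
$$

Multiply (7) by $i$, sum over $i\le K$, and let $K$ grow. Since $A\bar k\approx\bar a$, the positive part of $A\bar a-\bar a$ has sum $o(N)$. The whole vector has sum zero, so $A\bar a\approx\bar a$. Hence
$$
\frac1D\sum_{vw\in E(H)}(\bar a_v-\bar a_w)^2=\bar a\cdot(\bar a-A\bar a)=o(N).
$$
There are finitely many phases, so (b) follows.

(c) This follows from (b) and (7).

(d) By tameness and (a), $\sum_vk_v=\sum_v\bar a_v+o(N)$. By (c),
$$
\sum_vk_v\mathbf 1\{k_v\le K\}=\sum_v\sum_{i\le K}iq_{z_v}(i)+o(N).
$$
Subtracting gives the second claim. ∎

## B Method of Moments

A *pattern* of depth $R$ is a finite rooted plane tree $\tau$ of height at most $R$, with each vertex labelled by an element of $\Delta$. At depths less than $R$, the label must equal the degree. Let $P_z(\tau)$ be the probability that $\mathcal T_z$, cut at depth $R$ and labelled by its degrees, equals $\tau$. Put $P_\nu=\sum_z\nu(z)P_z$.

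Represent $G$ by a uniformly chosen one of its simple pairings. A *copy* of $\tau$ consists of two things:

- an embedding of $\tau$ in $H$ under which the labels agree with $k$;
- for each non-root vertex, a choice of the half-edge leading to its parent.

At depths less than $R$, the other half-edges of a vertex lead to its children, in order. A copy is *present* if all its pairs belong to the pairing. Each vertex is the root of at most one present copy, among all patterns of depth $R$.

**Lemma 12.** *Fix a pattern $\tau$, and let $J$ be the number of its non-root vertices labelled $j$.*

(a) *Whp there are $(P_\nu(\tau)+o(1))N$ present copies of $\tau$.*

(b) *Let $W\subseteq\{v:k_v=j\}$ be determined by $k$. Suppose that whp $(A\mathbf 1_W)_v\ge c$ for all but $o(N)$ vertices. Then whp at most $((1-c)^JP_\nu(\tau)+o(1))N$ present copies have no non-root vertex in $W$.*

*Proof.* We first prove the upper bounds. Condition on a tame sequence $k$ that satisfies those conclusions of Lemma 11 that concern $k$, and the hypothesis on $W$, with errors tending to zero at a fixed slow rate. Such sequences have $\mu$-probability $1-o(1)$. Under $\mathbb P(\cdot\mid k)$, the simple pairing is uniform. By Remark 10, it suffices to obtain a failure probability $e^{-\Omega(N)}$ under this law.

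*Probability of a set of pairs.* Let $F$ be a set of pairs using $u_v=O(1)$ half-edges at each vertex $v$. Its probability is at most $\Pi(k-u)/(\Theta(k)\overline\Pi(k))$.

Use Lemma 11(a) and (c), truncating the degrees, together with $\sum_iiq_{z_v}(i)=\bar a_v$. This gives
$$
\sum_v\frac{k_v(Au)_v}{\chi_v}=\sum_vu_v\big(A(k/\chi)\big)_v\ge\sum_vu_v-o(N),
$$
uniformly in $u$. Inserting this in Lemma 8, we obtain
$$
\mathbb P(F\text{ is present}\mid k)\le e^{C\,u\cdot Au+o(N)}\prod_v(D\bar a_v)^{-u_v/2}. \tag{8}
$$

*Total weight of the copies.* Give a copy the weight $\prod(D\sqrt{\bar a_v\bar a_w})^{-1}$, where the product runs over its edges $vw$. To bound the total weight, drop injectivity and sum from the leaves towards the root. By Lemma 11(c), a child with label $i$ of a vertex in phase $z$ contributes the factor $iq_z(i)/\phi_0(z)$. The errors have sum $o(N)$ at each step, because all the functions involved are bounded and $A$ is doubly stochastic.

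The total weight is thus at most $\Lambda=(P_\nu(\tau)+o(1))N$. For copies avoiding $W$, each non-root factor $q_z(j)$ is replaced by at most $q_z(j)-c\le(1-c)q_z(j)$. In that case we may take $\Lambda=((1-c)^JP_\nu(\tau)+o(1))N$.

*A high moment.* Suppose that at least $\Lambda+\varepsilon N$ copies of the relevant kind are present. Fix a small $\eta>0$. Choose $s=\lfloor\eta N\rfloor$ vertex-disjoint present copies one at a time. Require each new copy to avoid the vertices with $(Au)_v>\sqrt\eta$, where $u$ counts the half-edges used so far.

Each vertex lies in $O(1)$ present copies, and $\sum_vu_v=O(\eta N)$. So at most $C\sqrt\eta N$ copies are excluded at each step. At the end, $u\cdot Au\le C\sqrt\eta\,s+o(N)$.

By (8), the expected number of such sequences of copies is at most $\Lambda^se^{C\sqrt\eta s+o(N)}$. By Markov's inequality, our supposition has probability at most
$$
e^{o(N)}\Big(\frac{\Lambda e^{C\sqrt\eta}}{\Lambda+\varepsilon N-C\sqrt\eta N}\Big)^s .
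$$
This is $e^{-\Omega(N)}$ when $\eta$ is small. Both upper bounds follow.

*The lower bound in (a).* By Lemma 11(d), small vertex sets have small neighbourhoods in $G$. Iterating this, for $K$ large, all but $\varepsilon N$ vertices see only degrees at most $K$ within distance $R$. Only $o(N)$ of these vertices see a cycle within that distance. Otherwise $G$ would contain $\Omega(N)$ disjoint cycles of bounded length, contrary to Lemma 7.

So finitely many patterns of depth $R$ account for all but $2\varepsilon N$ roots. The upper bounds for the patterns other than $\tau$ now give the lower bound for $\tau$. ∎

## C Joining the Large Components

### C.1 Fibres

A *fibre* is a translate of $\{0,1\}^{r-1}\times\{0\}^{d-r+1}$ by a vector whose first $r-1$ coordinates are even. The fibres partition $H$. Two fibres are *adjacent* if they differ by $\pm e_b$ for some $b\ge r$.

A vertex set is *full* if all its vertices have degree $j$. It is *clean* if it is full and spans no edge of $G$. Let $W$ be the union of the full fibres.

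A *short path* is a single fibre or a path of three fibres. For each direction $b\ge r$ that it does not use, it has a *translate*, obtained by changing the last binary digit of coordinate $b$. A short path has between $d-r-1$ and $d$ translates, and they are pairwise disjoint.

**Lemma 13.** *There is a constant $\gamma>0$ with the following property. Call a short path bad if it has fewer than $\gamma d$ clean translates. Whp there are no $\lceil\delta N\rceil$ pairwise disjoint bad short paths.*

*Proof.* Put $h=\lceil\delta N\rceil$ and $s=\lfloor h/(12d)\rfloor$.

From any $h$ disjoint short paths, we can choose $s$ whose translates include $sd/2$ pairwise disjoint ones. To see this, choose them one at a time. The translates of the paths already chosen cover at most $3ds$ fibres. Each fibre lies in at most $d$ translates of the $h$ paths. So some path has at most $3d^2s/h\le d/4$ translates meeting the covered fibres, and we choose it next.

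The number of sets of $s$ short paths is $e^{O(s\log d)}=e^{o(\delta N)}$. For each set that has $\lceil sd/2\rceil$ disjoint translates, fix such a family of translates.

Call $v$ *nice* if $k_v=j$ or $\widehat a_v>a_*$. Under $\mathbb Q$, each vertex is nice with probability at least some $c_0>0$, given the ordering and the past. The nice vertices therefore dominate independent site percolation of density $c_0$. Put $c_1=c_0^{3\cdot2^{r-1}}$. Whp the following hold for all our families at once.

- At least $c_1sd/4$ of the translates are entirely nice. This follows from Chernoff's bound and Remark 10.
- Only $o(sd)$ of them contain a vertex with $\widehat a_v>a_*$, by Lemma 11(a).
- At most $c_1sd/8$ of them span an edge of $G$. By Lemma 6(b), this fails for one family with probability at most $2^{sd}(C/d)^{c_1sd/8}$.

Each family therefore contains at least $c_1sd/10$ clean translates. With $\gamma=c_1/10$, its $s$ paths cannot all be bad. ∎

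Applied to single fibres, Lemma 13 shows that $W$ satisfies the hypothesis of Lemma 12(b) with $c=\gamma/2$.

### C.2 Large Components Survive Deletions

Let $V_K$ be the set of vertices whose component in $G$ has more than $K$ vertices.

**Lemma 14.** *For every $\varepsilon>0$ there are $K,\rho,c>0$ such that the following hold whp. First, $|V_K|=(\theta(\nu)\pm\varepsilon)N$. Second, for every $G'$ obtained from $G$ by deleting at most $\rho N$ edges, there is a set $V'\subseteq V_K$ such that:*

1. *$|V_K\setminus V'|\le\varepsilon N$;*
2. *every vertex of $V'$ lies in a large component of $G'$;*
3. *every component $U$ of $G'$ satisfies $|U\cap W|\ge c\,|U\cap V'|$.*

*Proof.* Call a vertex an *$\ell$-fork* if three paths of length $\ell$ start at it and are otherwise disjoint.

A forest on at most $N$ vertices has at most $2N/\ell$ such forks. Indeed, in each tree consider the smallest subtree containing all its forks. The leaves of this subtree are forks, so at least half of the forks have degree at most $2$ in it. Each of those has its own branch, with at least $\ell$ vertices, outside the subtree.

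Choose $K$ so that $\mathbb P(K<|\mathcal T_z|<\infty)<\varepsilon/10$ for every phase $z$. The first claim then follows from Lemma 12(a).

Almost surely on survival, $\mathcal T_z$ has a vertex from which three disjoint infinite paths start. It also has infinitely many vertices of degree $j$. By both parts of Lemma 12, there are thus constants $R$ and $K_1$ such that, for every fixed $\ell$, whp all but $\varepsilon N/2$ vertices $v\in V_K$ have these properties in $G$:

- some vertex of $W$ is within distance $R$ of $v$;
- some $\ell$-fork is within distance $R$ of $v$;
- the ball of radius $2R$ around $v$ has at most $K_1$ vertices.

Any given vertex is within distance $R$ of at most $K_1$ such vertices $v$. Fix $\ell\ge8K_1/\varepsilon$.

By Lemma 12(a), there is a $K_2$ such that all but $\varepsilon N/8$ vertices have at most $K_2$ vertices within distance $2(R+\ell)$. Put $\rho=\varepsilon/(32K_2)$. Any set of $2\rho N$ edges then comes within distance $R+\ell$ of at most $\varepsilon N/4$ vertices.

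Given $G'$, Lemma 7 lets us turn its components that are not large into a forest, by deleting at most $\rho N$ further edges. Consider the vertices with the three properties above that are farther than $R+\ell$ from all deleted edges. If such a vertex is not in a large component of $G'$, it is within distance $R$ of an $\ell$-fork of the forest. This happens for at most $2K_1N/\ell\le\varepsilon N/4$ vertices.

Let $V'$ consist of the remaining ones. Claims 1 and 2 hold by construction. Each vertex of $V'$ is joined in $G'$ to a vertex of $W$ within distance $R$, which gives claim 3 with $c=1/K_1$. ∎

### C.3 Tubes

On the torus, fix a power of two $L\ge4$, assume $n\ge2L$, and tile $H$ by translates of the box $\{0,1\}^{r-1}\times\{0,\dots,L-1\}^{d-r+1}$. On the hypercube, take $L=2$ and a single box. The fibres of a box form a grid $\Gamma=[L]^{d-r+1}$. The translates of a short path in $\Gamma$ stay in $\Gamma$.

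Call two adjacent fibres *linked* if their union is clean. A path of at least two fibres, with consecutive fibres linked, carries a *tube*. The tube consists of:

- all host edges between consecutive fibres;
- all host edges inside the two end fibres;
- the edges in directions $1,\dots,r-2$ inside the other fibres.

A tube is connected and $r$-regular, and has no edge in common with $G$. Adding it to $G$ changes the degrees of its vertices from $j$ to $j+r$, so the result is again a $\Delta$-subgraph.

We need the following isoperimetric inequality. For fixed $L$ and $c>0$,
$$
c\le|X|/|\Gamma|\le3/4\quad\Longrightarrow\quad X\text{ has }\Omega(|\Gamma|/\sqrt d)\text{ neighbours outside }X. \tag{9}
$$
By the theorem of Bollobás and Leader [BL91], which extends Harper's theorem for $L=2$, the number of outside neighbours is minimized by an initial segment of the simplicial order. Such a segment consists of the layers of smallest coordinate sum and a part of the next layer. Here that layer is within $O(\sqrt d)$ of the middle, so it has $\Omega(|\Gamma|/\sqrt d)$ elements by the local central limit theorem. The boundary contains the rest of that layer and the upper neighbours of the part. By double counting, the upper neighbours number at least a third of the part. This gives (9).

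**Lemma 15.** *Fix $c>0$. Suppose that every family of disjoint bad short paths in $\Gamma$ has at most $d^{-0.6}|\Gamma|$ members. Let $Y\subseteq\Gamma$ have at most $d^{-0.6}|\Gamma|$ elements. Let $S$ and $S'$ be sets of at least $c|\Gamma|$ clean fibres each. Then some path of linked fibres joins $S$ to $S'$, avoids $Y$, and has length between $1$ and $O(\sqrt d)$.*

*Proof.* Shrinking the sets and $c$, we may assume that $S$, $S'$ and $Y$ are disjoint. Let $S_i$ be the set of fibres reachable from $S$ by at most $3i$ links while avoiding $Y$. Put $\gamma'=\min(\gamma/2,c/4)$. Let $X_i$ be the set of fibres with at least $\gamma'd$ neighbours in $S_i$. The degrees in $\Gamma$ lie between $d/2$ and $2d$, so double counting gives $|X_0|\ge c|\Gamma|/8$.

Call a short path *usable* if it is not bad and none of its fibres has more than $\gamma d/10$ neighbours in $Y$. Only $O(|Y|)$ fibres have so many neighbours in $Y$. Any disjoint family of short paths therefore has $o(|\Gamma|/\sqrt d)$ members that are not usable.

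Let $(w,x,x')$ be usable, with $w$ clean. Only $j2^{r-1}$ edges of $G$ meet $w$. Hence at least $\gamma d/2$ translates are clean, avoid $Y$, and start at a fibre linked to $w$. If $x'$ is also clean, we can require in addition that they end at a fibre linked to $x'$. In particular,
$$
w\in S_i\text{ and }(w,x,x')\text{ usable}\quad\Longrightarrow\quad x'\in X_{i+1}. \tag{10}
$$

Suppose that $|X_i|\le\frac34|\Gamma|$. Take a maximal matching between $X_i$ and its complement, and let $h$ be its size. All outside neighbours of the unmatched part of $X_i$ are matched. By (9), $h=\Omega(|\Gamma|/\sqrt d)$.

Next take a maximal family of disjoint paths $(w,x,x')$ with $w\in S_i$, $x\in X_i$, and $xx'$ in the matching. Let $U$ be the set of fibres that it covers. Each matching edge either meets $U$, or its end in $X_i$ has at least $\gamma'd-1$ neighbours in $U$. Thus $h=O(|U|)$, and the family has $\Omega(|\Gamma|/\sqrt d)$ members. Most of them are usable, so (10) gives
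$$
|X_{i+1}|\ge|X_i|+\Omega(|\Gamma|/\sqrt d).
$$

Define $S'_i$ and $X'_i$ from $S'$ in the same way. For some $i=O(\sqrt d)$, both $X_i$ and $X_i'$ have more than $\frac34|\Gamma|$ elements. The same maximality argument gives $\Omega(|\Gamma|)$ disjoint paths $(w,x,w')$ with $w\in S_i$, $x\in X_i\cap X_i'$ and $w'\in S'_i$. One of them is usable, and one of its translates joins $w$ to $w'$ by four links. ∎

### C.4 Merging

Fix $\varepsilon>0$. As in Section 2.4, a box $B$ is *split* if more than $\varepsilon|B|$ of its vertices lie in large components of $G[B]$ other than a largest one. Put $t=\lfloor Ne^{-d^{0.6}}\rfloor$.

**Lemma 16.** *On the hypercube, and on the torus when $L$ is large enough in terms of $\varepsilon$,*
$$
\mathbb P(\text{all boxes are split})\le e^{-t}.
$$
*On the hypercube, if $\Delta$ contains two consecutive integers and $\mathbb P(e(G)=m)\ge e^{-\beta N}$, then also*
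$$
\mathbb P(Q_d\text{ is split}\mid e(G)=m)\to0 .
$$

*Proof.* Let $G_\square$ be the union of the graphs $G[B]$ over the boxes. Obtain $G^-$ by deleting each edge of $G_\square$ independently with probability $1/d$.

Apply Lemma 14 with $\varepsilon/100$ in place of $\varepsilon$. By Lemma 6(b), we can choose $L$ so that whp at most $\rho N/2$ edges of $G$ join different boxes. The same lemma shows that whp $e(G)=O(N)$, and that $o(N)$ edges of $G$ lie inside fibres.

Call $G$ *typical* if it has these properties and those of Lemmas 13 and 14. By Remark 10, $G$ is typical with $\mathbb P$-probability at least $1-e^{-\beta N}$. Given a typical $G$, with probability at least $1/2$ the graph $G^-$ lacks at most $\rho N$ of its edges.

*Step 1: there are many tubes.* Suppose that $G$ is typical, that $G^-$ lacks at most $\rho N$ edges, and that all boxes are split.

In each box $B$, divide the large components of $G[B]$ into two classes with at least $\varepsilon|B|/3$ vertices each. If the largest component has that many vertices, it can form one class. Otherwise, fill the first class greedily. This divides the large components of $G^-$ into two classes, whose unions $U_1$ and $U_2$ are not connected in $G_\square$.

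Apply Lemma 14 to $G'=G^-$. In at least $94\%$ of the boxes, each $U_i$ contains at least $\varepsilon|B|/6$ vertices of $V'$. In those boxes, each $U_i$ meets $\Omega(|\Gamma|)$ full fibres.

By Markov's inequality, all but a fraction $o(1)$ of the boxes have only $o(|\Gamma|)$ full fibres that are not clean. By Lemma 13, all but a fraction $o(1)$ also satisfy the hypothesis of Lemma 15 on bad paths.

In at least half of the boxes, we may therefore apply Lemma 15 a total of $\lceil2|B|/d^2\rceil$ times, taking for $Y$ the fibres already used. We obtain $s=\lfloor N/d^2\rfloor$ vertex-disjoint tubes. Each lies in a box, meets both $U_1$ and $U_2$, and has at most $\ell=O(\sqrt d)$ edges.

*Step 2: this situation is unlikely.* Fix $G^-$ and a division $(U_1,U_2)$ of its large components. Let $\mathcal F$ be the set of graphs $G$ in which $U_1$ and $U_2$ are not connected in $G_\square$, although $s$ tubes as above exist.

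For each $G\in\mathcal F$, fix such a family of tubes and add any $t$ of them. This produces $\binom st$ graphs $G^+$. Given $G^-$, the probability of each $G^+$ is at least $(p/d)^{\ell t}$ times that of $G$.

We bound the number of ways in which a given $G^+$ can arise. Fix a maximal family of edge-disjoint paths from $U_1$ to $U_2$ in $G^+_\square$, each of length at most $\ell$. Every such path uses an added edge. The family thus has at most $\ell t$ paths and at most $\ell^2t$ edges.

Each added tube contains a path of this kind, so it shares an edge with the family. An edge lies in at most $D^{3\ell}$ connected subgraphs of $H$ with at most $\ell$ edges. The number of possible sets of added tubes is therefore at most
$$
\binom{\ell^2tD^{3\ell}}t\le(e\ell^2D^{3\ell})^t .
$$
Double counting now gives
$$
\mathbb P(\mathcal F\mid G^-)\le\Big(\frac ts\,d^{O(\ell)}\Big)^t\le e^{-2t}, \tag{11}
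$$
because $\sqrt d\log d=o(d^{0.6})$.

There are at most $2^{N/M}\le e^{t/2}$ divisions $(U_1,U_2)$. Hence
$$
\mathbb P(\text{all boxes are split})\le e^{-\beta N}+2e^{-3t/2}\le e^{-t}.
$$

*Step 3: a prescribed number of edges.* Let $i_0,i_0+1\in\Delta$, and condition on $e(G)=m$. By Remark 10, whp $G$ is typical. By Lemma 12(a), whp $G$ has a matching of $\Omega(N)$ edges whose ends all have degree $i_0+1$. Whp at least $N/d^2$ of these edges lie outside $G^-$. Add the existence of such a matching outside $G^-$ to the definition of $\mathcal F$.

Given $G^-$, the graph $G$ is uniform among the $\Delta$-subgraphs with $m$ edges that contain $G^-$. Suppose that the $t$ added tubes have $t'\le\ell t$ edges in total. At least $s'=\lfloor N/(2d^2)\rfloor$ edges of the matching avoid the vertices of these tubes. Delete a uniformly random set of $t'$ such edges. The result is a $\Delta$-subgraph with $m$ edges that contains $G^-$.

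In the resulting graph, every path from $U_1$ to $U_2$ still uses an added edge. So the bound of Step 2 on the number of possible sets of tubes remains valid. For a given result and a given set of tubes, the total probability received from all $G\in\mathcal F$ is at most
$$
\binom{Nd}{t'}\Big/\binom{s'}{t'}\le d^{4\ell t}.
$$
Thus (11) holds in the conditioned model as well. Summing over the divisions $(U_1,U_2)$ completes the proof. ∎
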